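# The Price of Affine Initialization in Order-Reduction Abstractions of Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An output abstraction of a linear time-invariant (LTI) system is another LTI system whose output stays within a bound δ of the original output for all time. The definition allows any rule for choosing the reduced initial state, but standard order-reduction methods use a linear one. We determine the worst-case cost of requiring a linear or affine rule, for asymptotically stable single-output systems with arbitrary initial sets. Suppose that a stable abstraction of order $k\ge2$ has error bound δ. Let $N(k,\rho)$ be the least order that always suffices for an affinely initialized abstraction with error bound ρδ. We prove that $N(k,\rho)=\infty$ for $\rho\le2$, and that for every $r>0$,

$$\log N(k,2+r)\asymp\log\binom{k+\lceil k/r^2\rceil}{k}$$

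with absolute constants. The upper bound is independent of the original dimension and of the poles of both systems. When initial sets are restricted to boxes, the threshold is still 2, and the order needed for each fixed $\rho>2$ is still exponential in $k$.

## 1 Introduction

The cost of reachability analysis grows quickly with the number of state variables. One remedy is to analyze a reduced-order model and to enlarge the unsafe region by a guaranteed bound on the output error. Tran, Nguyen, Xiang and Johnson [1] formalized such models as *output abstractions* and constructed them by balanced truncation.

Their definition is more permissive than their construction. It asks only that each initial state of the full-order system be matched by *some* initial state of the abstraction. The construction obtains that state from a linear map, $x_r(0)=SHx(0)$. Soundness does not require linearity, since a reachability tool receives only the set of reduced initial states.

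It is therefore natural to ask how much a nonlinear choice can gain. A fair comparison must allow the linearly initialized model to have different dynamics and more states. This paper determines how many more it needs, up to a constant factor in the exponent, at every level of precision.

### 1.1 Related Work

Reduced models for verification were studied by Han and Krogh [2] and by Girard and Pappas [3], who also project the initial state. Several extensions of balanced truncation treat nonzero initial conditions [4, 5, 6]. In these methods too, the reduced output depends linearly on the initial state. From Beattie, Gugercin and Mehrmann [5] we take the idea of running separate models for the free and forced responses in parallel.

The corresponding question in approximation theory compares linear and Kolmogorov widths. Kashin's work [7] shows that they can differ greatly. In the other direction, the Kadec–Snobar theorem [8] gives a projection of norm at most $\sqrt k$ onto any $k$-dimensional subspace. For a single-output abstraction, this yields an affine initialization of the same model with error bound $(1+\sqrt k)\delta$. Width estimates alone do not say how to do better with more states, because the outputs of an LTI model must form a shift-invariant space.

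The closest earlier results concern compact abelian groups, which correspond to undamped oscillations. Bożejko and Pełczyński [9] constructed convolution operators of norm close to one that fix $k$ given characters and have rank bounded in terms of $k$ and the norm. Bourgain [10] showed that rank exponential in $k$ suffices at a fixed norm. Exponential lower bounds at a fixed norm are also known [10, 11]. The constructions use the group structure, and do not cover decaying modes, repeated poles or widely separated decay rates.

Our proofs use several classical devices: de la Vallée Poussin's product of two kernels, Carleman's polynomial lifting, Erlang's method of stages, and Riesz products. The quantity $\binom{k+d}{k}^{1/(2d)}$ that governs our upper bound also governs Barvinok's approximation of convex bodies by polytopes [12]. The threshold 2 comes from Daugavet's identity [13].

**Contributions and Organization.** The contributions of this paper are:

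- **(a)** a conversion of any stable abstraction of a stable LTI system into an affinely initialized one, with no further assumption on the poles;
- **(b)** examples showing that, for one output and general initial sets, the logarithm of the resulting order is optimal up to an absolute constant at every precision;
- **(c)** explicit examples with box initial sets that exhibit the same threshold and the same exponential growth.

The main new ingredients are a half-line counterpart of the theorems in [9, 10], valid for arbitrary stable poles, and a lower bound that matches it at every operator norm.

Section 2 gives the definitions. Section 3 constructs affinely initialized abstractions, Section 4 presents the examples, and Section 5 combines the two. The longer proofs are in the Appendix.

## 2 Preliminaries

We write $C_b$ for the bounded continuous real functions on $[0,\infty)$, and $\|\cdot\|$ for supremum norms and the operator norms they induce. The symbols $c_0,c_1,\dots$ denote positive absolute constants. The notation $\asymp$ means equality up to such constants.

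**Definition 1 (LTI System).** A system $M_n$ of order $n$ has dynamics
$$\dot x=Ax+Bu,\qquad y=Cx\in\mathbb R^p,$$
a nonempty initial set $X_0\subseteq\mathbb R^n$, and a nonempty set $U$ of input values. Inputs are measurable and locally bounded. The output from $x_0$ under $u$ is written $y(t;x_0,u)$. The system is *stable* if $A$ is Hurwitz.

**Definition 2 (Output Abstraction, after [1]).** An LTI system $(A_r,B_r,C_r)$ with output $y_r$ is an *abstraction* of $M_n$ with error bound $\delta=(\delta_1,\dots,\delta_p)$ if there is a map ι such that
$$|y^i(t;x_0,u)-y_r^i(t;\iota(x_0),u)|\le\delta_i$$
for all $i$, all $t\ge0$, all $x_0\in X_0$ and all $U$-valued inputs. It is *affinely initialized* if ι can be chosen affine.

As in the construction of [1], the reduced initial state does not depend on the input. We do not require the order of an abstraction to lie between $p$ and $n$.

**Definition 3 (Affine Order).** For $\rho>0$, $N(k,\rho)$ is the least $N$ with the following property. Whenever a stable single-output system has a stable abstraction of order at most $k$ with error bound δ, it has an affinely initialized abstraction of order at most $N$ with error bound ρδ. If no such $N$ exists, then $N(k,\rho)=\infty$.

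The number $N_\square(k,\rho)$ is defined in the same way for systems whose initial set is a box. As in the benchmarks of [1], some sides of the box may have length zero.

**Definition 4 (Response Space).** A *response space* is a finite-dimensional real space $V$ of smooth functions on $\mathbb R$ that is closed under differentiation ∂. Its *exponents* are the eigenvalues of ∂ on $V$. It is *stable* if they all have negative real part.

A response space consists of exponential polynomials and is closed under shifts. It is the set of outputs of an LTI system of order $\dim V$: take state $w\in V$, dynamics $\dot w=\partial w$, and evaluation at zero as the output map.

## 3 Affinely Initialized Abstractions from Polynomial Lifting

Throughout this section, $k,d\ge1$ are integers and $D=\binom{k+d}{k}$.

### 3.1 A Reproducing Operator of Small Norm

Choosing the best reduced initial state is a uniform approximation problem in a response space, and its solution is generally nonlinear. The following theorem replaces it by a linear operator into a larger response space.

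**Theorem 1.** *Let $V$ be a stable response space of dimension $k$. There are a stable response space $\widetilde V\supseteq V$ and a linear operator $L:C_b\to\widetilde V$ such that*
$$Lv=v\quad(v\in V),\qquad \|L\|\le1+c_0\sqrt{k/d},\qquad \dim\widetilde V\le D^{c_1}.$$

The proof is given in Appendix A.1. Products of elements of $V$ give an operator of the right norm that nearly reproduces $V$ over a short time interval. These intervals can be made longer as the fast modes die out. We join the local operators using the state probabilities of a Markov chain, which are themselves outputs of an LTI system.

### 3.2 Determining the Error Bound

**Theorem 2.** *Let a stable system with $p$ outputs have a stable abstraction of order $k$ with error bound δ. Then it has a stable, affinely initialized abstraction of order at most $k+pD^{c_1}$ with error bound*
$$\big(2+c_0\sqrt{k/d}\big)\,\delta.$$
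*If $0\in U$, the initialization can be taken linear.*

*Proof.* Let χ be the characteristic polynomial of $A_r$, and apply Theorem 1 to $V=\ker\chi(\partial)$. We let $L$ act on each output component. Fix a constant input $u_0\in U$, taking $u_0=0$ if possible. Define the new output by
$$\tilde y(\cdot\,;x_0,u)=y_r(\cdot\,;0,u)+L\big[y(\cdot\,;x_0,u_0)-y_r(\cdot\,;0,u_0)\big].$$
The first term is produced by the given abstraction started at zero. The second is produced by $p$ copies of the system that realizes $\widetilde V$. Their initial state is affine in $x_0$, and linear if $u_0=0$.

Fix $x_0\in X_0$, and let $e_u=y(\cdot\,;x_0,u)-y_r(\cdot\,;\iota(x_0),u)$ be the error of the given abstraction. The bracket equals $e_{u_0}+v$, where $v(t)=C_re^{A_rt}\iota(x_0)$. Each component of $v$ lies in $V$, so $Lv=v$. Hence
$$y-\tilde y=e_u-Le_{u_0},$$
and the $i$th component is bounded by $(1+\|L\|)\delta_i$. ∎

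**Remark 1.** The new abstraction is built without knowing ι or $X_0$. The theorem also applies mode by mode to the periodically reset systems of [1], provided that each mode is stable and has a stable abstraction in the sense of Definition 2.

## 4 Case Studies: Systems That Need Nonlinear Initialization

Both families below have one output and no input, that is, $U=\{0\}$. The lower bounds apply to all affinely initialized abstractions, whether stable or not.

### 4.1 A Bank of Lightly Damped Oscillators

Fix $q\ge1$ and a vector $\omega\in\mathbb R^q$ with rationally independent entries. Let $W_m$ be the space of real trigonometric polynomials on the torus $\mathbb T^q$ of degree at most $m\ge1$ in each variable. Let $F\subset W_m$ be the span of $\cos\theta_j$ and $\sin\theta_j$, for $1\le j\le q$.

For $\eta>0$, the system $\Sigma(m,\eta)$ has state $f\in W_m$, dynamics $\dot f=\omega\cdot\nabla f-\eta f$, and output $f(0)$. The output from the initial state $f$ is therefore $e^{-\eta t}f(t\omega)$. The initial set is the symmetric convex body
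$$X_0=\{v+g:\ v\in F,\ \|v\|\le mq,\ g\in W_m,\ \|g\|\le1\}.$$

Choose a decomposition $f=v+g$ for each $f\in X_0$ and put $\iota(f)=v$. This makes the subsystem on $F$ a stable abstraction of order $2q$ with error bound 1.

**Theorem 3.**

*(a) Let $1\le h\le q$ be an integer and let $0<\rho<\frac17\sqrt{q/h}-1$. For all sufficiently small η, every affinely initialized abstraction of the $3^q$-dimensional system $\Sigma(1,\eta)$ with error bound ρ has order greater than $(4q/h)^{h/2}$.*

*(b) Suppose that every $\Sigma(m,\eta)$ has an affinely initialized abstraction of order at most $N$ with error bound ρ. Then $\rho>2$ and $N\ge2q$. If $\rho=2+r$ with $r\le1$, then also $N\ge\frac18(5r)^{-q/2}$.*

The proof is given in Appendix A.2.

### 4.2 A System with a Box of Initial States

Let $n\ge2$ be a power of two, and let $H$ be an $n\times n$ Hadamard matrix. For $a\in\mathbb R^n$, indexed by $0,\dots,n-1$, define the Fejér interpolant
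$$(\mathcal Ia)(t)=\sum_j a_j\psi(t-j),\qquad \psi(t)=\frac1n\sum_{|\xi|<n}\Big(1-\frac{|\xi|}n\Big)e^{2\pi i\xi t/n}.$$
The functions $\psi(t-j)$ are nonnegative and sum to one, and $(\mathcal Ia)(j)=a_j$.

The state of the system $\Sigma_n^\square$ is a real trigonometric polynomial $f$ of period $n$ and degree less than $n$. Its dynamics are $\dot f=\partial f-n^{-2}f$, and its output is $f(0)$. Its initial states are $\mathcal I(Hx/n)$ for $x\in[-1,1]^n$. This parametrization is injective, so in suitable coordinates the initial set is $[-1,1]^n\times\{0\}^{n-1}$.

**Theorem 4.** *The system $\Sigma_n^\square$ has the following properties.*

*(a) It has a stable abstraction of order 1 with error bound $1/2$.*

*(b) For $0<\beta<1$, it has a stable abstraction of order at most $4\lceil32\beta^{-4}\log(2n)\rceil$ with error bound β.*

*(c) Every affinely initialized abstraction of order $N\ge1$ has error bound at least $1-4Nn^{-1/3}$.*

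The proof, which adapts standard arguments from the theory of widths, is given in Appendix A.3.

**Remark 2.** The proof of (c) uses only that the reduced output is determined by $N$ affine functions of the initial state. It therefore also covers nonlinear and time-varying deterministic reduced dynamics.

## 5 The Tradeoff Between Order and Precision

**Theorem 5.** *Let $k\ge2$.*

*(a) If $\rho\le2$, then $N(k,\rho)=\infty$. If $r>0$ and $d=\lceil k/r^2\rceil$, then*
$$\binom{k+d}{k}^{c_2}\le N(k,2+r)\le\binom{k+d}{k}^{c_3}.$$

*(b) If $\rho<2$, then $N_\square(k,\rho)=\infty$. For each fixed $\rho>2$, $\log N_\square(k,\rho)=\Theta(k)$ as $k\to\infty$, with constants depending on ρ.*

The proof is given in Appendix A.4. Table 1 lists the regimes of part (a).

| Allowed loss of precision | $\log N(k,\rho)$, up to absolute constants |
|---|---|
| $\rho\le2$ | $\infty$ |
| $\rho=2+r$, $0<r\le1$ | $k\log(2/r)$ |
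| $3\le\rho\le\sqrt k$ | $(k/\rho^2)\log\rho$ |
| $\rho\ge\max(3,\sqrt k)$ | $\log k$ |

*Table 1. The worst-case order of an affinely initialized replacement.*

**Discussion.** In the worst case, a polynomial increase in order improves the classical factor $1+\sqrt k$ only by a constant that depends on the polynomial. Reaching a constant factor requires exponentially many states. This limitation applies to every method that projects the initial state, however it chooses the reduced matrices and computes the error bound.

The upper bound limits the gain from nonlinear initialization. Suppose that all affinely initialized abstractions of a stable single-output system need order $N$ for error bound $3\delta$. Then every stable abstraction with error bound δ has order at least a constant times $\log N$.

## 6 Conclusion and Future Work

We have determined, up to a constant in the exponent, the worst-case order needed to replace a stable single-output abstraction by an affinely initialized one. No bound in terms of the given order exists unless the error may more than double.

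Several questions remain. The constants $c_2$ and $c_3$ are far apart, and for boxes we have not determined the dependence on ρ. The damping in Theorem 3 comes from a compactness argument and is not explicit. Finally, our results concern the existence of abstractions. Using nonlinear initialization in a verification tool would also require an efficient way to enclose $\iota(X_0)$.

## Appendix: Proofs of Theorems

For $D=\binom{k+d}{k}$ and integers $b\ge1$, we use
$$\max(k,d)<D\le\min\left\{\Big(\frac{e(k+d)}d\Big)^d,\Big(\frac{e(k+d)}k\Big)^k\right\},\qquad \binom{k+bd}{k}\le D^b. \tag{1}$$
The last inequality holds because a monomial of degree at most $bd$ in $k$ variables is a product of $b$ monomials of degree at most $d$.

### A.1 Proof of Theorem 1

Put
$$\Gamma=(2d+1)D,\qquad \lambda=\Gamma^{1/(2d)},\qquad \varepsilon=\frac1{8kd}.$$
Let $R$ be the least positive integer with $(3/4)^R(16k)^k\le\varepsilon$. Then $R=O(k\log(2kd))$.

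Let $\alpha_1>\dots>\alpha_\ell>0$ be the distinct decay rates $-\operatorname{Re}\xi$ of the exponents ξ of $V$, so $\ell\le k$. Let $V_b$ be the subspace of $V$ involving only decay rates at most $\alpha_b$. Thus $V_1=V$, and we set $V_{\ell+1}=\{0\}$.

For a response space $W\subseteq V$, let $P_j(W)$ be the span of all products of at most $j$ elements of $W$, including the constant 1. It is a response space of dimension at most $\binom{k+j}{k}$.

**Lemma 1.** *For $1\le b\le\ell$, there is a linear map $T_b:C_b\to P_{2d}(V)$ such that for all $t\in\mathbb R$, $f\in C_b$ and $w\in V_b$,*
$$|T_bf(t)|\le\lambda e^{\alpha_b\Gamma|t|}\|f\|,\qquad |T_bw(t)-w(t)|\le(e^{\alpha_b\Gamma|t|}-1)|w(t)|.$$

*Proof.* Write $\alpha=\alpha_b$ and $P_j=P_j(V_b)$ for $0\le j\le d$. Give $P_j$ the inner product of the probability measure $d\nu=\alpha e^{-\alpha s}ds$ on $[0,\infty)$. Let $K_j(t,s)$ be its reproducing kernel, defined for all real $t$ and $s$. Put $\kappa_j(t)=K_j(t,t)$, which is at least 1 because $1\in P_j$.

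Integration by parts gives
$$2\langle g',g\rangle=\alpha\big(\langle g,g\rangle-g(0)^2\big),\qquad g\in P_j. \tag{2}$$
Summing (2) over an orthonormal basis yields $2\operatorname{tr}\partial=\alpha(\dim P_j-\kappa_j(0))$. The exponents of $P_j$ have real parts in $[-j\alpha,0]$, so
$$\kappa_j(0)\le(2j+1)\dim P_j\le\Gamma.$$

Next take $g=K_j(t,\cdot)$ in (2). Since $\kappa_j'(t)=2g'(t)=2\langle g',g\rangle$, we get
$$\kappa_j'(t)=\alpha\big(\kappa_j(t)-K_j(t,0)^2\big).$$
By Cauchy–Schwarz, $K_j(t,0)^2\le\Gamma\kappa_j(t)$. Hence
$$|\log\kappa_j(t)-\log\kappa_j(0)|\le\alpha\Gamma|t|. \tag{3}$$

As $\kappa_0(0)=1$ and $\kappa_d(0)\le\Gamma$, some $j<d$ satisfies $\kappa_{j+1}(0)\le\lambda^2\kappa_j(0)$. For this $j$, define
$$T_bf(t)=\frac1{\kappa_j(0)}\int_0^\infty f(s)K_j(t,s)K_{j+1}(t,s)\,d\nu(s).$$
This function lies in $P_{2j+1}(V_b)\subseteq P_{2d}(V)$. Cauchy–Schwarz bounds it by $\|f\|\sqrt{\kappa_j(t)\kappa_{j+1}(t)}/\kappa_j(0)$, and (3) gives the first claim.

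For $w\in V_b$, the function $wK_j(t,\cdot)$ lies in $P_{j+1}$. The reproducing property gives $T_bw(t)=w(t)\kappa_j(t)/\kappa_j(0)$, and (3) gives the second claim. ∎

**Lemma 2.** *For $2\le b\le\ell+1$ and $v\in V$, there is $w\in V_b$ with $|v(t)-w(t)|\le\varepsilon\|v\|$ for all $t\ge R/\alpha_{b-1}$.*

*Proof.* Let $S$ be the shift $f\mapsto f(\cdot+1/\alpha_{b-1})$ on the complexification of $V$. It is a contraction in the supremum norm on $[0,\infty)$. Let $\zeta_1,\dots,\zeta_k$ be its eigenvalues. Choose $\varrho\in[1/2,3/4]$ at distance at least $1/(8k)$ from every $|\zeta_i|$. This is possible because $k$ open intervals of length $1/(4k)$ cannot cover $[1/2,3/4]$.

Telescoping and the Cayley–Hamilton theorem give
$$(z-S)^{-1}=\sum_{i=1}^k\frac{\prod_{l<i}(S-\zeta_l)}{\prod_{l\le i}(z-\zeta_l)}.$$
On $|z|=\varrho$, the norm of this sum is at most $\sum_i2^{i-1}(8k)^i\le(16k)^k$. Let $Q$ be the spectral projection for $|z|<\varrho$. Then
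$$\|S^RQ\|=\Big\|\frac1{2\pi i}\oint_{|z|=\varrho}z^R(z-S)^{-1}dz\Big\|\le\varepsilon.$$
Take $w=\operatorname{Re}(v-Qv)$. Its exponents ξ satisfy $e^{\operatorname{Re}\xi/\alpha_{b-1}}>1/2$, so their decay rates are less than $\alpha_{b-1}$. Thus $w\in V_b$, and the bound on $S^RQv$ gives the claim. ∎

**A random clock.** Let $J=(52k^2R\Gamma/\varepsilon)^2$, which is an integer. Consider a Markov chain that passes in order through stages $1,\dots,\ell J$ and is then absorbed in stage $\ell J+1$. Stage $i$ belongs to phase $b=\lceil i/J\rceil$. For $i\le\ell J$, it lasts $s_bE_i$, where
$$s_b=\frac{2R}{J\alpha_b}$$
and the $E_i$ are independent exponential variables of mean one. Note that $s_1<\dots<s_\ell$.

Let $\tau_i$ be the time at which stage $i$ begins, and put $t_i=\mathbb E\tau_i$. Let $I(t)$ be the stage at time $t$, and put $\phi_i(t)=\mathbb P(I(t)=i)$. The forward equations of the chain are triangular. They show that $\phi_1,\dots,\phi_{\ell J}$ span a stable response space Φ of dimension at most $kJ$.

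Define
$$S_{b,j}=\sum_{l=1}^j(E_{(b-1)J+l}-1),\qquad Z=\frac1J\sum_{b=1}^\ell\max_{j\le J}|S_{b,j}|,\qquad Y=2R\Gamma\Big(Z+\frac1J\Big).$$
Suppose that $I(t)=i$ lies in a phase $b\le\ell$. Since the $s_b$ increase, both $|\tau_i-t_i|$ and $|\tau_{i+1}-t_{i+1}|$ are at most $Js_bZ$. Therefore $|t-t_i|\le s_b(JZ+1)$, that is,
$$\alpha_b\Gamma|t-t_i|\le Y. \tag{4}$$

We next show that $Y$ is small. For $|\theta|\le1/2$, we have $\mathbb Ee^{\theta(E_i-1)}\le e^{\theta^2}$. Put $X=\max_{b,j}|S_{b,j}|/\sqrt J$. Doob's maximal inequality with $\theta=\pm1/(2\sqrt J)$ and a union bound give $\mathbb P(X>x)\le3ke^{-x/2}$. Also $Y\le a(X+1)$, where
$$a=\frac{2kR\Gamma}{\sqrt J}=\frac{\varepsilon}{26k}\le\frac14.$$
Integrating the tail bound gives
$$\mathbb Ee^Y\le e^a(1+12ka)\le e^{13ka}=e^{\varepsilon/2}\le1+\varepsilon. \tag{5}$$

**Joining the local operators.** For a stage $i$ in phase $b\le\ell$, define
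$$L_if(t)=\big(T_b[f(t_i+\cdot)]\big)(t-t_i),$$
and set $L_{\ell J+1}=0$. Put
$$L_*f(t)=\sum_{i\le\ell J}\phi_i(t)L_if(t)=\mathbb E\big[L_{I(t)}f(t)\big].$$
Lemma 1 and (4) give, for $i=I(t)$,
$$|L_if(t)|\le\lambda e^Y\sup_{s\ge t_i}|f(s)|. \tag{6}$$
By (5), it follows that $\|L_*\|\le\lambda(1+\varepsilon)$.

Now let $v\in V$ with $\|v\|\le1$, and let $i=I(t)$ lie in phase $b\le\ell+1$. We claim that
$$|L_iv(t)-v(t)|\le2\lambda\varepsilon e^Y+4\lambda(e^Y-1). \tag{7}$$

If $Z>1/2$, then $e^Y\ge2$. By (6), the left side of (7) is at most $\lambda e^Y+1\le4\lambda(e^Y-1)$.

If $Z\le1/2$, each phase $b'\le\ell$ lasts at least $Js_{b'}/2=R/\alpha_{b'}$. So for $b\ge2$, both $t$ and $t_i$ are at least $R/\alpha_{b-1}$. Take $w\in V_b$ from Lemma 2, or $w=v$ if $b=1$. Then $|w(t)|\le2$, and (4), (6) and Lemma 1 give
$$|L_i(v-w)(t)|+|L_iw(t)-w(t)|+|w(t)-v(t)|\le\lambda\varepsilon e^Y+2(e^Y-1)+\varepsilon.$$
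This includes the absorbing stage, where $w=0$ and $L_i=0$. Thus (7) holds.

Taking expectations in (7) and using (5), we obtain
$$\|L_*v-v\|\le7\lambda\varepsilon\|v\|\qquad(v\in V).$$

**Exact reproduction.** By Auerbach's lemma and the Hahn–Banach theorem, there is a projection $\Pi:C_b\to V$ of norm at most $k$. Define
$$L=L_*+\Pi-L_*\Pi.$$
Then $Lv=v$ on $V$, and
$$\|L\|\le\lambda(1+\varepsilon+7k\varepsilon)\le\lambda(1+1/d).$$

The range of $L$ lies in $\widetilde V=V+\operatorname{span}(\Phi\cdot P_{2d}(V))$. This is a stable response space, and by (1) its dimension is at most $k+kJD^2$. Since $k,d<D$ and $D\ge2$, this is at most $D^{c_1}$.

It remains to estimate $\lambda(1+1/d)$. Put $x=k/d$. If $x\ge1$, then (1) and $(2d+1)^{1/d}\le3$ give $\lambda^2\le6ex$. If $x<1$, then $\Gamma\le D^3$ and (1) give
$$\log\big(\lambda(1+1/d)\big)\le x+\tfrac32x\log(2e/x)=O(\sqrt x).$$
In both cases, $\|L\|\le1+c_0\sqrt{k/d}$. ∎

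### A.2 Proof of Theorem 3

Integrals over $\mathbb T^q$ use normalized Haar measure. We write $\chi_a(\theta)=e^{ia\cdot\theta}$ for $a\in\mathbb Z^q$.

**Lemma 3.** *Fix $m$, $N$ and ρ. Suppose that for a sequence $\eta\to0$, the system $\Sigma(m,\eta)$ has an affinely initialized abstraction of order at most $N$ with error bound ρ. Then there is $\mu\in W_m$, with at most $N$ nonzero Fourier coefficients, such that*
$$\Big|f(0)-\int f\mu\Big|\le\rho\qquad(f\in X_0). \tag{8}$$

*Proof.* The reduced output is an affine function of the initial state $f$. Let $L_\eta f$ be its linear part. Comparing the errors at $f$ and $-f$ gives
$$|e^{-\eta t}f(t\omega)-L_\eta f(t)|\le\rho\qquad(f\in X_0,\ t\ge0).$$
Since $X_0$ contains the unit ball of $W_m$, we have $\|L_\eta\|\le\rho+1$. Also $p_\eta(\partial)L_\eta f=0$, where $p_\eta$ is the characteristic polynomial of the abstraction. Scale $p_\eta$ so that its coefficient vector has norm one.

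Pass to a subsequence along which $p_\eta\to p\ne0$ and, for every $f$, $L_\eta f\to L_0f$ weak-* in $L^\infty(0,\infty)$. Then $\deg p\le N$, and $p(\partial)L_0f=0$ in the sense of distributions. Thus $L_0f$ is a bounded exponential polynomial, and
$$|f(t\omega)-L_0f(t)|\le\rho\qquad(f\in X_0,\ t>0). \tag{9}$$

Extend $L_0$ to complex polynomials by linearity. A solution of $p(\partial)g=0$ that is bounded on $(0,\infty)$ is a decaying function plus a combination of exponentials $e^{i\xi t}$ with ξ real and $p(i\xi)=0$. Hence the limits
$$\gamma_a=\lim_{T\to\infty}\frac1T\int_0^T(L_0\chi_a)(t)\,e^{-it\,a\cdot\omega}\,dt,\qquad a\in\{-m,\dots,m\}^q,$$
exist, and vanish unless $p(ia\cdot\omega)=0$. The numbers $a\cdot\omega$ are distinct, so at most $N$ of the $\gamma_a$ are nonzero. Since $\gamma_{-a}=\overline{\gamma_a}$, the polynomial $\mu=\sum_a\gamma_a\overline{\chi_a}$ is real.

The set $X_0$ is translation invariant. Applying (9) to $f(\cdot-t\omega)$ at time $t$ gives
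$$\Big|f(0)-\sum_a\hat f(a)\,e^{-it\,a\cdot\omega}(L_0\chi_a)(t)\Big|\le\rho.$$
Averaging over $t$ yields (8). ∎

Put $K=\rho+1$. By (8),
$$\Big|\int g\mu\Big|\le K\|g\| \tag{10}$$
for $g\in W_m$. This extends to complex $g$ by multiplying by a unimodular constant and taking real parts. In particular, $|\gamma_a|\le K$.

**Proof of (a).** Suppose that the claim fails. Then Lemma 3 applies with $m=1$ and $N=\lfloor(4q/h)^{h/2}\rfloor$. Define the polynomial
$$G(z)=\int\prod_{j=1}^q(1+iz\cos\theta_j)\,\mu(\theta)\,d\theta=\sum_a\gamma_a(iz/2)^{|a|},$$
where $|a|$ is the number of nonzero entries of $a$. Since $\sum_j\cos\theta_j\in X_0$, (8) gives $|G'(0)|\ge q-\rho$. For real $z$, (10) gives $|G(z)|\le Ke^{qz^2/2}$.

Let $s=\sqrt{h/q}\le1$, and let $G_0$ be the part of $G$ of degree at most $h$. For $|z|\le s$, the sparsity of μ gives
$$|G(z)-G_0(z)|\le NK(s/2)^h\le K.$$
The polynomial $G_1(z)=G_0(z)(1-z^2/s^2)^h$ has degree at most $3h$, and $G_1'(0)=G'(0)$. On $[-s,s]$,
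$$|G_1(z)|\le K(e^{qz^2/2}+1)\,e^{-qz^2}\le2K.$$

Bernstein's inequality states that $|P'(0)|\le(\deg P/s)\max_{[-s,s]}|P|$ for every polynomial $P$. Applied to $G_1$, it gives $q-\rho\le6K\sqrt{qh}$. Hence $q\le7K\sqrt{qh}$, or $\rho+1\ge\frac17\sqrt{q/h}$. This is a contradiction. ∎

**Proof of (b).** Lemma 3 gives a polynomial $\mu_m$ for every $m$, with coefficients bounded by $K$. A subsequence converges coefficientwise to a real trigonometric polynomial μ with at most $N$ nonzero coefficients.

For $v\in F$, (8) gives $|v(0)-\int v\mu_m|\le\rho\|v\|/(mq)$. Thus $\int v\mu=v(0)$. The $2q$ coefficients of μ at $e^{\pm i\theta_j}$ therefore equal one, and $N\ge2q$.

For every real trigonometric polynomial $g$, we also have $|g(0)-\int g\mu|\le\rho\|g\|$. By density, the unit point mass at zero and the measure $\mu\,d\theta$ differ by at most ρ in total variation norm. They are mutually singular, so
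$$1+\|\mu\|_1\le\rho.$$
Let $v=\frac1q\sum_j\cos\theta_j$. Then $\int v\mu=1$, while $|v|<1$ almost everywhere. Hence $\|\mu\|_1>1$ and $\rho>2$.

Now let $\rho=2+r$ with $r\le1$, and put $E=\{|v|\ge1-2r\}$. We have $\int(1-|v|)|\mu|\le r$. So the integral of $|\mu|$ outside $E$ is at most $1/2$, and its integral over $E$ is at least $1/2$. Since $\|\mu\|\le N\|\mu\|_1\le2N$, it follows that $N|E|\ge1/4$.

To bound $|E|$, use the symmetry of $v$ and apply Markov's inequality to $\exp(-q(1-v)/(4r))$. Since $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$,
$$|E|\le2e^{q/2}\Big(\frac1{2\pi}\int_{\mathbb R}e^{-\theta^2/(2\pi^2r)}d\theta\Big)^q=2\Big(\frac{e\pi r}2\Big)^{q/2}\le2(5r)^{q/2}.$$
Thus $N\ge\frac18(5r)^{-q/2}$. ∎

### A.3 Proof of Theorem 4

For $x\in[-1,1]^n$, put $a=Hx/n$. Then $\sum_ja_j^2\le1$, and the output is $e^{-t/n^2}(\mathcal Ia)(t)$.

**(a)** Two distinct rows of $H$ differ in exactly $n/2$ places, so $|a_i-a_j|\le1$. The function $\mathcal Ia$ takes values between $\min a$ and $\max a$. The system $\dot z=-n^{-2}z$, $y_r=z$, started at $(\min a+\max a)/2$, therefore has error at most $1/2$.

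**(b)** Let $q=\lceil32\beta^{-4}\log(2n)\rceil$. Choose $\xi_1,\dots,\xi_q$ independently and uniformly modulo $n$, and put
$$\varphi(j)=\frac1q\sum_{l=1}^q\cos(2\pi\xi_lj/n).$$
For $j\not\equiv0$, Hoeffding's inequality gives $\mathbb P(|\varphi(j)|>\beta^2/4)\le2e^{-q\beta^4/32}\le1/n$. We can therefore fix the $\xi_l$ so that $|\varphi(j)|\le\beta^2/4$ for all $j\not\equiv0$. Also $\varphi(0)=1$.

Given $a$, let $S=\{j:|a_j|>\beta/2\}$ and $v=\sum_{j\in S}a_j\varphi(\cdot-j)$. Since $\sum_{j\in S}|a_j|\le2/\beta$,
$$\max_j|a_j-v_j|\le\frac\beta2+\frac2\beta\cdot\frac{\beta^2}4=\beta.$$
Hence $\|\mathcal Ia-\mathcal Iv\|\le\beta$. The frequencies of $\mathcal Iv$ lie in $(-n,n)$ and are congruent to some $\pm\xi_l$ modulo $n$. There are at most $4q$ such frequencies, and they do not depend on $x$. The subsystem they span, started at $\mathcal Iv$, is the required abstraction.

**(c)** Let δ be the error bound, and let $P$ be the linear part of the initialization as a function of $x$. If $x\in[-1,1]^n\cap\ker P$, then $x$ and $-x$ give the same reduced output. Evaluating at the times $0,\dots,n-1$ gives
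$$\delta\ge e^{-1/n}\max_j|a_j|.$$

Equip $\mathbb R^n$ with the inner product and $L^1$ norm of the uniform probability measure on the coordinates. The rows $h_j$ of $H$ are then orthonormal, and $a_j=\langle h_j,x\rangle$. Let $\mathcal R$ be the row space of $P$. By duality, the maximum of $|a_j|$ over the above $x$ equals $\operatorname{dist}_{L^1}(h_j,\mathcal R)$.

Choose an Auerbach basis $g_1,\dots,g_{N'}$ of $\mathcal R$, where $N'\le N$. Thus $\|g_i\|_1=1$, and the coefficients of any $g\in\mathcal R$ are bounded by $\|g\|_1$. Let $E$ be the set of coordinates at which every $|g_i|$ is at most $n^{1/3}$. Its measure is at least $1-Nn^{-1/3}$.

A best approximation $g\in\mathcal R$ to $h_j$ has $\|g\|_1\le2$, so
$$\|h_j-g\|_1\ge\langle h_j-g,\,h_j1_E\rangle\ge1-Nn^{-1/3}-2\sum_i|\langle g_i1_E,h_j\rangle|.$$
We have $\|g_i1_E\|_2^2\le n^{1/3}$. By Parseval and Cauchy–Schwarz, the average of $|\langle g_i1_E,h_j\rangle|$ over $j$ is at most $n^{-1/3}$. Some $h_j$ therefore has distance at least $1-3Nn^{-1/3}$ from $\mathcal R$. As $e^{-1/n}\ge1-1/n$, we obtain $\delta\ge1-4Nn^{-1/3}$. ∎

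### A.4 Proof of Theorem 5

**(a)** Put $q=\lfloor k/2\rfloor\ge k/3$. Every $\Sigma(m,\eta)$ has a stable abstraction of order at most $k$ with error bound 1. Theorem 3(b) therefore gives $N(k,\rho)=\infty$ for $\rho\le2$.

Now let $N=N(k,2+r)$, $d=\lceil k/r^2\rceil$ and $D=\binom{k+d}{k}$.

*Upper bound.* Fix an integer $b\ge c_0^2$. Apply Theorem 2 with $bd$ in place of $d$, after padding the given abstraction to order $k$ with unobserved stable states. The error grows by a factor of at most $2+r$. By (1), the order is at most $k+D^{bc_1}\le D^{c_3}$.

*Lower bound for $r\ge1$.* Here $d\le k$, so $D\le(2ek/d)^d\le(2er^2)^d$. Put $h=\lfloor q/(900r^2)\rfloor$.

If $h\ge1$, then $\frac17\sqrt{q/h}\ge30r/7>3+r$. Theorem 3(a) gives
$$N>(4q/h)^{h/2}\ge(2er^2)^{h/2}.$$
Moreover, $h\ge q/(1800r^2)\ge d/10800$. Thus $N\ge D^{1/21600}$.

If $h=0$, then $d\le2700$, so $D\le(k+1)^{2700}$. Theorem 3(b) gives $N\ge2q\ge\sqrt{k+1}\ge D^{1/5400}$.

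*Lower bound for $r<1$.* By monotonicity and the previous case, $N\ge N(k,3)\ge2^{k/21600}$. Hence $k=O(\log N)$. Theorem 3(b) gives
$$\tfrac q2\log(1/r)\le\log N+\log8+\tfrac q2\log5=O(\log N).$$
By (1), $\log D\le k\log(3e/r^2)=O(\log N)$, as required.

**(b)** Let $\rho<2$. By Theorem 4(a) and (c),
$$N_\square(k,\rho)\ge\tfrac14(1-\rho/2)\,n^{1/3}$$
for every power of two $n\ge2$. Hence $N_\square(k,\rho)=\infty$.

Now fix $\rho>2$. Part (a) and (1) give $\log N_\square(k,\rho)\le\log N(k,\rho)=O(k)$. For the lower bound, put $\beta=1/(2\rho)$. For large $k$, let $n$ be the largest power of two with $4\lceil32\beta^{-4}\log(2n)\rceil\le k$. Then $\log n\ge c_4k/\rho^4$.

By Theorem 4(b), $\Sigma_n^\square$ has a stable abstraction of order at most $k$ with error bound β. By Theorem 4(c), an affinely initialized abstraction with error bound $\rho\beta=1/2$ has order at least $n^{1/3}/8$. Thus $\log N_\square(k,\rho)=\Omega(k)$. ∎
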